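\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage{natbib}

\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbc}{{\mathbb C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\rm E}}
\def\P{{\rm P}}
\def\eesd{{\rm EESD}}
\def\esd{{\rm ESD}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\begin{document}

\title[A converse to the folklore of free independence]{On a converse to the folklore of free independence, for permutation invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two independent Hermitian random matrices with non-random limiting spectral distributions, one of the matrices being permutation invariant. It is shown that if the spectral distribution of their sum converges to the free convolution, then they are asymptotically freely independent. This requires that polynomials be dense in the $L^2$ spaces of both limits, or that both limits live on $[0,\infty)$ and have a logarithmic moment. The same holds for the product, when one factor is non-negative definite. For the sum there are counterexamples whenever one limit satisfies Krein's condition and the other is not a point mass. A necessary and sufficient condition for asymptotic free independence of such pairs is also obtained, with no assumption on the tails.
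\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Following the work of \cite{voi}, one expects large independent random matrices to be asymptotically freely independent. \cite{cch} pointed out that this phrase is used in several senses, that its hypotheses tend to be omitted, and that a general theorem covering the usual cases is lacking. For a complex Gaussian Wishart matrix and an independent matrix, they proved three statements of decreasing strength. These concern traces of polynomials, spectral distributions of polynomials, and spectral distributions of just the sum and the product. Two questions arise. Exactly which pairs of matrices are asymptotically free? And is the last statement really weaker than the others?

Without further structure, it is much weaker. The coordinates of a uniform point in a disc commute, and yet each of their linear combinations has the semicircle law predicted by free independence. Two deterministic diagonal matrices can therefore imitate a free pair.

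This paper takes up both questions when one of the matrices is \emph{permutation invariant}. That class contains the unitarily invariant ensembles, real Wigner and Wishart matrices with i.i.d.\ entries of any law, Erd\H{o}s--R\'enyi and random regular graphs, and i.i.d.\ diagonal matrices. Theorem \ref{t.crit} characterizes asymptotic free independence, assuming only that the two spectral distributions converge. Theorem \ref{t.first} shows, under moment bounds, that the first moment of the sum which differs from the free prediction always exceeds it. The main result is Theorem \ref{t.main}: under either of two conditions on the tails, \emph{if the sum alone, or the product alone, obeys the free convolution, then the matrices are asymptotically free}. Theorem \ref{t.krein} shows that a tail condition is needed. For instance, if one limit has density proportional to $e^{-|x|^\alpha}$ and the other is compactly supported and non-degenerate, then the implication for sums holds precisely when $\alpha\ge1$.

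The closest earlier work is the following. \cite{male20} described the joint limits of independent permutation invariant matrices by traffic independence (see also \cite{gab}), and observed that non-constant diagonals in both matrices obstruct free independence. \cite{acdgm} proved asymptotic freeness with amalgamation over the diagonal. The case of Theorem \ref{t.crit} in which both matrices are regular follows from their result, and Lemma \ref{l.tree} below is essentially due to these authors. Sufficient conditions based on entries of size about $N^{-1/2}$ were given by \cite{af} and \cite{kun}. Failure of free independence for Wigner matrices with exploding moments was shown by \cite{ryan} and \cite{male17}. \cite{cve} studied the first moment at which free convolution fails, and found examples where it is the eighth. The law of the sum or product is classically known to determine the joint law for two projections. Beyond such algebraic cases, we know of no earlier result which deduces free independence of such pairs from a single convolution identity.

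The proofs start from factorizations of the kind used by \cite{haa} for the $R$- and $S$-transforms. For light tails, the sign of the leading error is found by a graph argument. For heavy tails, a determinant is interpreted as the likelihood of a planted matching between two determinantal processes. That step draws on the expected determinants of \cite{mss}, and on the comparison of planted and uniform models as in \cite{aco}.

\section{The results}\label{sec:results}
For an $N\times N$ matrix $F$, let $\tr F$ be its trace divided by $N$, let $\|F\|$ be its operator norm, and let $\|F\|_p=(\tr|F|^p)^{1/p}$. For Hermitian $F$, the empirical distribution of the eigenvalues is written $\esd(F)$, and its expectation $\eesd(F)$. The space of real bounded continuous functions on $\bbr$ is $C_b$.

Throughout, $A_N$ and $B_N$ are \textbf{independent} $N\times N$ random Hermitian matrices. At least one of them is \textbf{permutation invariant}, that is, its law is unchanged under conjugation by any permutation matrix. It is always assumed that
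\begin{equation}\label{eq.esd}
\esd(A_N)\to\mu\quad\text{and}\quad\esd(B_N)\to\nu\,,
\end{equation}
weakly in probability, for non-random probability measures $\mu$ and $\nu$ on $\bbr$. The two matrices are called \emph{asymptotically free} if
\begin{equation}\label{eq.free}
\tr\bigl[f_1(A_N)g_1(B_N)\cdots f_n(A_N)g_n(B_N)\bigr]\prob0
\end{equation}
whenever $n\ge1$ and $f_i,g_i\in C_b$ are centred, meaning $\int f_i\,d\mu=\int g_i\,d\nu=0$.

The results are phrased in terms of
\[
D(F)=\frac1N\sum_{i=1}^N|F(i,i)-\tr F|^2\,,\qquad K(F)=\frac1N\sum_{i\ne j}|F(i,j)|^4\,.
\]
Call $(A_N)$ \emph{regular} if $\E D(f(A_N))\to0$ for every $f\in C_b$. Call it \emph{flat} if it is regular and, in addition, $\E K(f(A_N))\to0$ for every $f\in C_b$. For example, the adjacency matrix of a cycle is regular but not flat. A diagonal matrix with a non-degenerate limit is not regular.

The first result places no restriction on $\mu$ and $\nu$.

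\begin{theorem}\label{t.crit}
The matrices $A_N$ and $B_N$ are asymptotically free if and only if the following holds.
\begin{itemize}
\item[(T)] Every subsequence has a further subsequence along which either both matrices are regular, or at least one of them is flat.
\end{itemize}
\end{theorem}

For the next result, assume that there are non-random constants $C_p$ with
\begin{equation}\label{eq.mom}
\|A_N\|_p+\|B_N\|_p\le C_p\quad\text{a.s., for all }N\text{ and all }1\le p<\infty\,.
\end{equation}
After passing to a subsequence, $D(A_N^k)$, $K(A_N^k)$, $D(B_N^k)$ and $K(B_N^k)$ converge in law for every $k\ge1$, say to $D^A_k$, $K^A_k$, $D^B_k$ and $K^B_k$. Let $a,a',b,b'$, respectively, be the least $k$ for which these limits are not a.s.\ zero, with the value $\infty$ if there is none. Set
\begin{equation}\label{eq.d}
d=\min\{2a+2b,\ 4a'+4b,\ 4a+4b'\}\,.
\end{equation}
If $d<\infty$, let $\gamma>0$ be the sum of those among the three numbers
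\begin{equation}\label{eq.gamma}
\tfrac12\,\E[D^A_a]\,\E[D^B_b]\,,\qquad\tfrac14\,\E[K^A_{a'}]\,\E[(D^B_b)^2]\,,\qquad\tfrac14\,\E[(D^A_a)^2]\,\E[K^B_{b'}]
\end{equation}
for which the corresponding entry in \eqref{eq.d} attains the minimum.

\begin{theorem}\label{t.first}
Assume \eqref{eq.mom}. Along a subsequence as above,
\[
\E\tr(A_N+B_N)^k-\int x^k\,d(\mu\boxplus\nu)\longrightarrow
\begin{cases}0\,,&k<d\,,\\ \gamma d\,,&k=d<\infty\,.\end{cases}
\]
\end{theorem}

\begin{remark}
Let $A_N$ be the adjacency matrix of a discrete torus of fixed degree $r$, and let $B_N$ be diagonal with bounded i.i.d.\ entries of variance $\sigma^2>0$. Then $a=b'=\infty$ and $a'=b=1$. Hence seven moments agree with free convolution, and the eighth is larger by $2r\sigma^4$.
\end{remark}

The main result does not assume \eqref{eq.mom}. It uses one of two conditions on the limits.
\begin{itemize}
\item[(M)] Both $\mu$ and $\nu$ have all moments, and polynomials are dense in $L^2(\mu)$ and in $L^2(\nu)$.
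\item[(P)] Both $\mu$ and $\nu$ are supported on $[0,\infty)$ and integrate $\log(1+x)$.
\end{itemize}
By a theorem of M.~Riesz, (M) holds when both measures are determined by their moments. In particular, it holds when they integrate $e^{c|x|}$ for some $c>0$.

\begin{theorem}\label{t.main}
Assume {\rm(M)} or {\rm(P)}. Then the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $A_N$ and $B_N$ are asymptotically free.
\item $\eesd(A_N+B_N)\weak\mu\boxplus\nu$.
\end{enumerate}
If $A_N$ is non-negative definite, they are also equivalent to
\begin{enumerate}
\item[\rm(iii)] $\eesd\bigl(A_N^{1/2}B_NA_N^{1/2}\bigr)\weak\mu\boxtimes\nu$.
\end{enumerate}
\end{theorem}

The next result shows that the implication from (ii) to (i) can fail when both tails of $\mu$ are heavy.

\begin{theorem}\label{t.krein}
Suppose that the density $\mu'$ of the absolutely continuous part of $\mu$ satisfies Krein's condition
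\begin{equation}\label{eq.krein}
\int_{-\infty}^\infty\frac{\log\mu'(x)}{1+x^2}\,dx>-\infty\,,
\end{equation}
and that $\nu$ is not a point mass. Then there are independent $A_N$ and $B_N$ satisfying \eqref{eq.esd}, with $B_N$ permutation invariant, for which {\rm(ii)} holds and {\rm(i)} fails.
\end{theorem}

\begin{remark}
A density proportional to $e^{-|x|^\alpha}$ has an exponential moment if $\alpha\ge1$, and satisfies \eqref{eq.krein} if $0<\alpha<1$. This gives the threshold mentioned in Section \ref{sec:intro}. There remain pairs $(\mu,\nu)$ covered by neither Theorem \ref{t.main} nor Theorem \ref{t.krein}, and we do not decide those.
\end{remark}

The last two statements return to the folklore. Let $J_N$ be the diagonal matrix whose first $\lfloor N/2\rfloor$ diagonal entries are $1$, the others being $0$.

\begin{corollary}\label{c.test}
Let $B_N$ be permutation invariant and satisfy \eqref{eq.esd}. The following are equivalent: $B_N$ is asymptotically free of every independent $A_N$ satisfying \eqref{eq.esd} for some $\mu$; it is asymptotically free of $J_N$; it is flat. If $\nu$ meets the requirement in {\rm(M)} or {\rm(P)}, these are also equivalent to
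\[
\eesd(J_N+B_N)\weak\tfrac12(\delta_0+\delta_1)\boxplus\nu\,.
\]
\end{corollary}

For a Gaussian Wishart matrix, the last display is a case of the theorem of \cite{mp}. Thus their theorem already implies that this matrix is asymptotically free of every such $A_N$.

\begin{corollary}\label{c.wigner}
Let $A_N$ and $B_N$ be independent real symmetric matrices with zero diagonal, satisfying \eqref{eq.esd}. Suppose that their entries above the diagonal are i.i.d.\ copies of $\xi_N$ and $\xi_N'$, respectively, and that $N\E\min(|\xi_N|^2,1)$ and $N\E\min(|\xi_N'|^2,1)$ are bounded. Then they are asymptotically free if and only if
\[
N\min\bigl\{\P(|\xi_N|>\varepsilon),\,\P(|\xi'_N|>\varepsilon)\bigr\}\to0\quad\text{for every }\varepsilon>0\,.
\]
\end{corollary}

\section{Some facts}\label{sec:facts}
This section collects the known results used in the proofs. From now on, the subscript $N$ is often dropped.

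The first fact is the truncation argument used in \cite{cch}. One cuts off both spectra at $\pm R$, compares moments, and lets $R\to\infty$ using the rank inequality, Theorem A.43 of \cite{bs}. A \emph{word} is a product as in \eqref{eq.free}, with functions in $C_b$ that need not be centred.

\begin{fact}\label{f.trunc}
Statement {\rm(i)} of Theorem \ref{t.main} implies {\rm(ii)}, and also {\rm(iii)} if $A\ge0$. Further, suppose that two pairs of matrices satisfy \eqref{eq.esd}, and that for every word their values of $\E\tr$ differ by $o(1)$. Then {\rm(ii)} holds for both pairs or for neither. The same is true of {\rm(iii)}, if the first matrix of each pair is non-negative definite.
\end{fact}

Let $G=(V,E)$ be a finite directed multigraph without isolated vertices, with an $N\times N$ matrix $F_e$ on each edge. Loops are allowed. Put
\[
S(G)=\sum_{i:V\to\{1,\dots,N\}}\ \prod_{e=(x,y)\in E}F_e(i_x,i_y)\,,
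\]
and let $S^0(G)$ be the same sum over injective $i$. Degrees, connectivity and cuts refer to the undirected graph, and a loop adds two to the degree. A \emph{bridge} is an edge whose removal disconnects its component. The \emph{pieces} of $G$ are the components left after deleting all bridges. A piece has weight $1$, $1/2$ or $0$ according as it meets no bridge, one bridge, or more. Let $r(G)$ be the total weight. The following is the main theorem of \cite{ms}.

\begin{fact}\label{f.ms}
It holds that $|S(G)|\le N^{r(G)}\prod_e\|F_e\|$.
\end{fact}

For a Hermitian matrix $0\le P\le I$, the determinantal vector with kernel $P$ is the random $\sigma\in\{0,1\}^N$ for which $\E\prod_{i\in S}\sigma_i$ is the principal minor $\det P_S$, for every $S$. Part (a) below is the martingale inequality of \cite{mau}, and part (b) follows from Theorem 3.2 of \cite{pp}.

\begin{fact}\label{f.conc}
There are absolute constants $C,c>0$ such that $\P(|T-\E T|>\varepsilon)\le Ce^{-c\varepsilon^2N}$ for all $\varepsilon>0$, in each of the following cases.
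\begin{enumerate}[\rm(a)]
\item $T$ is a function of a uniform permutation of $\{1,\dots,N\}$ which changes by at most $1/N$ under a transposition. The permutation may be conditioned to map a given set onto a given set.
\item $T$ is a function of a determinantal vector which changes by at most $1/N$ when one coordinate is changed.
\end{enumerate}
\end{fact}

For a probability measure $\rho\ne\delta_0$ on $[0,\infty)$ and small $u>0$, define $t_\rho(u)>0$ and $s_\rho(u)>0$ by
\[
\int\frac{\rho(dx)}{x+t_\rho}=u\,,\qquad\int\frac{s_\rho x}{1+s_\rho x}\,\rho(dx)=u\,.
\]
Both functions are smooth and strictly monotone, and $ut_\rho\to1$, $s_\rho\to0$ as $u\to0$.

\begin{fact}\label{f.log}
Assume {\rm(P)}, with $\mu,\nu\ne\delta_0$. For small $u>0$, put $t=t_\mu+t_\nu-1/u$ and $s=s_\mu s_\nu(1-u)/u$. Then
\begin{align*}
\int\log(x+t)\,d(\mu\boxplus\nu)&=\log u+\int\log(x+t_\mu)\,d\mu+\int\log(x+t_\nu)\,d\nu\,,\\
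\int\log(1+sx)\,d(\mu\boxtimes\nu)&=\log(1-u)+\int\log(1+s_\mu x)\,d\mu+\int\log(1+s_\nu x)\,d\nu\,.
\end{align*}
\end{fact}

Indeed, the $R$- and $S$-transform identities of \cite{bv}, continued analytically to the negative axis, say that $t=t_{\mu\boxplus\nu}$ and $s=s_{\mu\boxtimes\nu}$. The left sides are finite, because $(\mu\boxplus\nu)(2x,\infty)$ and $(\mu\boxtimes\nu)(x^2,\infty)$ are at most $\mu(x,\infty)+\nu(x,\infty)$. In each line, the difference of the two sides has zero derivative in $u$ and tends to zero as $u\to0$.

The next fact is from \cite{bb}. On the upper half plane $\bbc^+$, write $G_\rho(z)=\int(z-x)^{-1}\rho(dx)$ and $H_\rho(z)=1/G_\rho(z)-z$, so that $\Im H_\rho\ge0$.

\begin{fact}\label{f.sub}
For probability measures $\mu,\nu$ on $\bbr$ and $z\in\bbc^+$, let $w_0=z$ and $w_{n+1}=z+H_\nu(z+H_\mu(w_n))$. Then $G_\mu(w_n)\to G_{\mu\boxplus\nu}(z)$.
\end{fact}

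The last fact is a case of the deformed semicircle law of \cite{pas}.

\begin{fact}\label{f.pastur}
Let $B_N$ be real symmetric with zero diagonal. Suppose that its entries above the diagonal are i.i.d., centred, bounded by $\varepsilon_N\to0$, and of variance $(v+o(1))/N$, where $v\ge0$. Then $\esd(B_N)$ and $\esd(J_N+B_N)$ converge weakly in probability to $\nu$ and $\frac12(\delta_0+\delta_1)\boxplus\nu$, where $\nu$ is the semicircle law of variance $v$.
\end{fact}

\section{Proofs}\label{sec:proofs}
All quantities of interest are unchanged when both matrices are conjugated by the same permutation matrix. We may therefore replace $(A,B)$ by $(A,\Pi B\Pi^*)$, where $\Pi$ is an independent uniform permutation matrix. Expectation over $\Pi$ alone is written $\E_\Pi$.

A real continuous function is \emph{admissible} if it is bounded, or if it has polynomial growth and \eqref{eq.mom} holds. For such $f$, every $\|f(A)\|_p$ is bounded by a constant. Hence $\|f(A)\|\le N^{o(1)}$, and $\tr f(A)\to\int f\,d\mu$ in probability. Every statement made for $A$ applies also to $B$.

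\begin{lemma}\label{l.closed}
The admissible $f$ with $\E D(f(A))\to0$ form a linear space. It contains the constants, and every $f\in C_b$ lying in its $L^2(\mu)$ closure. The same holds with $K$ in place of $D$.
\end{lemma}

\begin{proof}
For Hermitian $F$, let $m_i=\max_{j\ne i}|F(i,j)|$ and $L(F)=N^{-1}\sum_im_i^2$. Both $D^{1/2}$ and $L^{1/2}$ are seminorms dominated by $\|\cdot\|_2$. Since
\[
m_i^4\le\sum_{j\ne i}|F(i,j)|^4\le m_i\,\bigl(F^2(i,i)\bigr)^{3/2}\,,
\]
the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq.KL}
L(F)^2\le K(F)\le L(F)^{1/2}\|F\|_6^3\,.
\end{equation}
Thus $K$ may be replaced by $L$. It remains to note that $\E\|f(A)-g(A)\|_2^2\to\int(f-g)^2d\mu$ for admissible $f$ and $g$.
\end{proof}

A \emph{circuit} is a graph obtained from a directed cycle by identifying vertices. It is connected, and all its degrees and cuts are even. An edge $e$ of a circuit $C$ is \emph{spare} if it is not a loop and $C-e$ has no bridge. Equivalently, it is not a loop and lies in no cut of size two.

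\begin{lemma}\label{l.graph}
\begin{enumerate}[\rm(a)]
\item For any $G$, $|S^0(G)|\le C_GN^{r(G)}\prod_e\|F_e\|$. If $G$ is a circuit, then also $|S^0(G)|\le C_GN\prod_e\|F_e\|_{|E|}$.
\item Let the edges of a circuit $C$ carry centred admissible functions of $A$. Suppose that some loop carries $F$ with $\E D(F)\to0$, or that some spare edge carries $F$ with $\E K(F)\to0$. Then $N^{-1}S^0(C)\prob0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By inclusion and exclusion, $S^0(G)$ is a fixed linear combination of the sums $S(G')$ over quotients $G'$ of $G$. Let $\omega_l(j)$ be independent and uniform on the unit circle, for $l$ modulo $m$. Then
\[
\one(j_1=\dots=j_m)=\E\prod_{l=1}^m\omega_l(j_l)\overline{\omega_{l+1}(j_l)}\,.
\]
Consequently, a sum over a quotient is an average of sums over the original graph, with the matrices multiplied by diagonal unitaries. Fact \ref{f.ms} gives the first bound. For the second, view each $G'$ as a quotient of the cycle and use H\"older's inequality for traces.

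(b) On a loop, $F$ may be replaced by its diagonal part. That part tends to zero in $\|\cdot\|_2$ in probability, and is bounded in every $\|\cdot\|_p$. It therefore tends to zero in every $\|\cdot\|_p$, and (a) applies.

For a spare edge, we first record a consequence of Fact \ref{f.ms}. Let $G$ be connected and bridgeless, and let $\phi(j)$ be the part of $S(G)$ in which a chosen vertex has index $j$. Glue $m$ copies of $G$ and $m$ complex conjugate copies at that vertex. Fact \ref{f.ms} gives $\sum_j|\phi(j)|^{2m}\le N\prod_e\|F_e\|^{2m}$. Letting $m\to\infty$,
\begin{equation}\label{eq.pin}
|\phi(j)|\le\prod_e\|F_e\|\,.
\end{equation}
Now let $e=(x,y)$ be spare, carrying $F$. Cut off the spectra of all the other matrices at $\pm R$. By (a), this changes $N^{-1}S^0(C)$ by $O(1/R)$, uniformly in $N$. Replace $F$ by its off-diagonal part $F'$, which does not change $S^0(C)$, and expand into sums $S(C')$ over quotients. If $x$ and $y$ are identified in $C'$, the sum is zero. Otherwise, fix the index $j$ at $x$. The edge $e$ then acts as a loop at $y$ carrying the diagonal matrix with entries $F'(j,\cdot)$. Since $C'-e$ is connected and bridgeless, \eqref{eq.pin} yields
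\[
N^{-1}|S(C')|\le R^{|E|-1}N^{-1}\sum_j\max_k|F'(j,k)|\le R^{|E|-1}K(F)^{1/4}\,.
\]
Let $N\to\infty$, and then $R\to\infty$.
\end{proof}

Consider a directed cycle whose $2n$ edges carry, in order, $f_1(A),g_1(B),\dots,f_n(A),g_n(B)$, with admissible functions. A quotient $G$ of this cycle has subgraphs $G_A$ and $G_B$, formed by the $A$-edges and the $B$-edges. Both contain every vertex of $G$, and each vertex has the same degree in both.

Form a connected graph $\Gamma$ whose nodes are the pieces of $G_A$ and of $G_B$. Its edges are the bridges of $G_A$ and $G_B$, together with one \emph{link} for each vertex of $G$, joining the two pieces which contain that vertex. Call $G$ \emph{tree-like} if $\Gamma$ is a tree all of whose edges are links. In that case the nodes are the components of $G_A$ and $G_B$. Each of them is a circuit, because the cycle can re-enter a node only by the link through which it left.

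\begin{lemma}\label{l.tree}
With an error bounded by a non-random $o(1)$,
\begin{equation}\label{eq.tree}
\E_\Pi\tr\prod_{i=1}^nf_i(A)\Pi g_i(B)\Pi^*=\sum_{G\text{ tree-like}}\ \prod_{C\text{ node of }\Gamma}\frac{S^0(C)}N+o(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
Grouping the indices by their coincidences, the left side equals
\[
\sum_G\frac{(N-|V|)!}{N\cdot N!}\,S^0(G_A)S^0(G_B)\,,
\]
where $G$ runs over all quotients. By Lemma \ref{l.graph}, a term is $O(N^{-1+\kappa+o(1)})$, where $\kappa$ is the total weight of the nodes of $\Gamma$ minus the number of links.

A bridge of $G_A$ or $G_B$ cannot disconnect $\Gamma$, since it would then be a bridge of the circuit $G$. Delete nodes of degree one from $\Gamma$, one at a time, for as long as possible. Each deleted node is attached by a link and meets no bridge. It has weight one, so $\kappa$ does not change. If a single node remains at the end, then $G$ is tree-like. Otherwise every remaining node has degree at least two, and its weight is at most half the number of its remaining links. Then $\kappa\le0$, and the term is negligible.

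Let $G$ be tree-like. The product of $S^0(C)$ over the components of $G_A$ differs from $S^0(G_A)$ by injective sums over bridgeless graphs with fewer components. The same is true for $G_B$. There are $|V|+1$ components in all, so these corrections contribute $O(N^{-1+o(1)})$.
\end{proof}

A leaf of $\Gamma$, for tree-like $G$, is a single vertex with some loops. If it has only one loop and the functions are centred, its factor in \eqref{eq.tree} tends to zero in probability. Call a tree-like $G$ \emph{essential} if every leaf has at least two loops.

\begin{lemma}\label{l.struct}
An essential $G$ satisfies one of the following.
\begin{enumerate}[\rm(I)]
\item $\Gamma$ has an $A$-leaf and a $B$-leaf.
\item $\Gamma$ has at least two $B$-leaves, and $h+2\ell\ge4$. Here $h$ and $\ell$ are the total numbers of spare edges and of loops in the components of $G_A$.
\item The same as {\rm(II)}, with $A$ and $B$ interchanged.
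\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if a circuit with at least two vertices has $h$ spare edges, $\ell$ loops and $q$ vertices of degree two, then
\begin{equation}\label{eq.count}
h+2\ell+2q\ge4\,.
\end{equation}
Deleting the loops preserves $h$ and increases $q$ by at most $\ell$, so assume that $\ell=0$. Write $\partial W$ for the number of edges between a vertex set $W$ and its complement. If no cut has size two, then there are at least four edges, all of them spare.

Otherwise, take a cut of size two. Inside each of its sides, choose a set $W$ which is minimal subject to $\partial W=2$. If $W$ is a singleton, it is a vertex of degree two. If not, all its vertices have degree at least four, so at least three edges have both ends in $W$. These edges are spare. For suppose that one of them lies in a cut $(W',V\setminus W')$ of size two. Choose the side $W'$ so that $W\cup W'\ne V$. Submodularity of cuts gives
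\[
\partial(W\cap W')\le\partial W+\partial W'-\partial(W\cup W')\le2\,.
\]
As $W\cap W'$ is a non-empty proper subset of $W$, this contradicts minimality. Each side thus contributes at least two to \eqref{eq.count}, which is proved.

The tree $\Gamma$ has at least two leaves. Suppose that (I) fails, say with all leaves being $B$-leaves, and remove the leaves. If one node remains, it is an $A$-node all of whose vertices belong to leaves, and so have degree at least four. Then \eqref{eq.count} with $q=0$ gives (II). Otherwise the remaining tree has two end nodes. Each is adjacent to a removed leaf, hence is an $A$-node, and all but one of its vertices belong to leaves. By \eqref{eq.count} with $q\le1$, each contributes at least two to $h+2\ell$.
\end{proof}

\begin{lemma}\label{l.lead}
Let $f_k,g_k$, $k\ge1$, be centred admissible functions. Suppose that $D$ and $K$, evaluated at $f_k(A)$ and $g_k(B)$, converge in law. Define $a,a',b,b',d,\gamma$ from these limits as in \eqref{eq.d} and \eqref{eq.gamma}. Consider the formal power series
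\[
X=\sum_{k\ge1}z^kf_k(A)\,,\qquad Y=\sum_{k\ge1}z^kg_k(B)\,,\qquad\Phi_N=\sum_{n\ge1}\frac1n\E\tr(XY)^n\,.
\]
The coefficient of $z^k$ in $\Phi_N$ tends to $0$ if $k<d$, and to $\gamma$ if $k=d<\infty$. In particular, if all coefficients tend to zero, then
\begin{equation}\label{eq.tri}
a=b=\infty\,,\quad\text{or}\quad a=a'=\infty\,,\quad\text{or}\quad b=b'=\infty\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix a finite $k\le d$. By Lemma \ref{l.tree}, the coefficient of $z^k$ is, up to $o(1)$, a finite sum over tree-like graphs whose edges have positive integer labels adding up to $k$. All factors in \eqref{eq.tree} are bounded. Consider a term whose expectation does not tend to zero. Its graph is essential. By Lemma \ref{l.graph}, its $A$-loops have labels at least $a$, its spare $A$-edges have labels at least $a'$, and similarly for $B$.

In case (I), $k\ge2a+2b\ge d$, so equality holds throughout. The graph is then a single vertex with two $A$-loops labelled $a$ and two $B$-loops labelled $b$. Here $n=2$. By independence, the contribution tends to the first number in \eqref{eq.gamma}.

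In case (II), $k\ge4b+\ell a+ha'$. If $\ell\ge2$, this exceeds $2a+2b$, which is impossible. If $\ell=1$, then $h\ge2$, and
\[
k\ge4b+a+2a'>\tfrac12\bigl[(2a+2b)+(4a'+4b)\bigr]\ge d\,,
\]
which is also impossible. So $\ell=0$, $h\ge4$ and $k=4a'+4b=d$. The graph then has two vertices, each with two $B$-loops labelled $b$, joined by four $A$-edges labelled $a'$. Here $n=4$, and there is exactly one such quotient. Its $A$-factor is $K(f_{a'}(A))$, so its contribution tends to the second number in \eqref{eq.gamma}. Case (III) gives the third.

Finally, \eqref{eq.tri} is a restatement of $d=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.crit}]
Assume (T), and pass to a subsequence along which one of its alternatives holds. Take centred functions in $C_b$, and an essential graph. In case (I) there are loops of both kinds, and at least one matrix is regular. In case (II) there is a $B$-loop, and also an $A$-loop or a spare $A$-edge; moreover, either $B$ is regular or $A$ is flat. Case (III) is symmetric. By Lemma \ref{l.graph}, every term in \eqref{eq.tree} therefore tends to zero in probability.

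Composing $\Pi$ with a transposition changes the word by a matrix of bounded rank and norm, and so changes its normalized trace by $O(1/N)$. Fact \ref{f.conc}(a) now gives \eqref{eq.free}.

Conversely, assume \eqref{eq.free} and fix a subsequence. If both matrices are regular along it, there is nothing to prove. Otherwise, say, $\E D(f(A))$ stays away from zero along a further subsequence, for some centred $f\in C_b$. Given a centred $g\in C_b$, apply Lemma \ref{l.lead} with $X=zf(A)$ and $Y=zg(B)$, along any still further subsequence on which the limits exist. All coefficients of $\Phi_N$ tend to zero and $a=1$, so \eqref{eq.tri} forces $b=b'=\infty$. Hence $\E D(g(B))$ and $\E K(g(B))$ tend to zero along the subsequence chosen for $f$. That is, $B$ is flat along it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.first}]
For real formal power series $\alpha$ and $\beta$ in $z$, put
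\[
X=z(A-\alpha)\bigl(1-z(A+\beta)\bigr)^{-1}\,,\qquad Y=z(B-\beta)\bigl(1-z(B+\alpha)\bigr)^{-1}\,.
\]
The coefficients of $z^k$ are $f_k(A)$ and $g_k(B)$, where $f_k$ and $g_k$ are monic polynomials of degree $k$. All $f_k$ are centred if and only if
\[
\alpha=\frac{\int x\,(1-z(x+\beta))^{-1}\mu(dx)}{\int(1-z(x+\beta))^{-1}\mu(dx)}\,,
\]
and there is a symmetric equation for the $g_k$. These express each coefficient of $\alpha$ and $\beta$ through coefficients of lower order, so they have a solution. Fix it. Multiplying out shows that
\[
\bigl(1-z(\alpha+\beta)\bigr)\bigl(1-z(A+B)\bigr)=\bigl(1-z(A+\beta)\bigr)(1-XY)\bigl(1-z(B+\alpha)\bigr)\,.
\]

For series with constant term $1$, the trace of the logarithm is additive over products, as one sees by differentiating in $z$. Apply $-\E\tr\log$ to the above identity. Do the same for a freely independent pair with laws $\mu$ and $\nu$, for which every $(XY)^n$ has trace zero, and subtract. The terms involving only one matrix cancel in the limit. Hence, coefficient by coefficient,
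\[
\sum_{k\ge1}\frac{z^k}k\Bigl[\E\tr(A+B)^k-\int x^k\,d(\mu\boxplus\nu)\Bigr]=\Phi_N+o(1)\,.
\]
Since $f_k$ and $g_k$ are monic, and $D^{1/2}$ and $K^{1/4}$ are seminorms, the numbers $a,a',b,b',\gamma$ of Lemma \ref{l.lead} agree with those of the theorem, along any further subsequence where the lemma applies. This completes the proof.
\end{proof}

Under (P), moments are not available, and the next lemma takes the place of Lemma \ref{l.lead}. Write
\[
\Delta(P,Q)=D(P)D(Q)+K(P)D(Q)^2+D(P)^2K(Q)\,.
\]

\begin{lemma}\label{l.det}
Let $0<\theta<1$. Let $0\le P_N,Q_N\le I$ be deterministic, with $\tr P_N\to\theta$ and $\tr Q_N\to\theta$. For a uniform signed permutation matrix $U$, put
\[
Z=\det\Bigl(I+\frac{(P-\theta)U(Q-\theta)U^*}{\theta(1-\theta)}\Bigr)\,.
\]
Then $Z\ge0$ and $\limsup N^{-1}\E\log Z\le0$. Along any subsequence on which $\Delta(P,Q)\ge\varepsilon>0$, this upper limit is at most $-c$, where $c>0$ depends only on $\theta$ and $\varepsilon$.
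\end{lemma}

\begin{proof}
Let $v=\theta(1-\theta)$, $X=P-\theta$, $Y=Q-\theta$ and $Q'=UQU^*$. If $0<P,Q<I$, the matrix in question equals
\[
P\Bigl[\frac{Q'(I-Q')^{-1}}\theta+\frac{P^{-1}(I-P)}{1-\theta}\Bigr](I-Q')\,,
\]
a product of three positive definite matrices. By continuity, $Z\ge0$ in general.

\emph{Step 1: a planted matching.} Let $\pi$ be the permutation underlying $U$, so that $(UYU^*)(i,j)=\pm Y(\pi(i),\pi(j))$. Expand $Z$ by the Cauchy--Binet formula. Averaging over the signs leaves only the principal minors:
\[
\E[Z\mid\pi]=\sum_Sv^{-|S|}\det X_S\,\det Y_{\pi(S)}\,.
\]
Let $\sigma$ and $\tau$ be determinantal vectors with kernels $P$ and $Q$, independent of each other and of $U$. Then $\det X_S=\E\prod_{i\in S}(\sigma_i-\theta)$, and similarly for $Y$. Therefore
\[
\E[Z\mid\pi]=\E_{\sigma,\tau}\prod_i\Bigl(1+\frac{(\sigma_i-\theta)(\tau_{\pi(i)}-\theta)}v\Bigr)
=\E_{\sigma,\tau}\frac{\one(\sigma=\tau\circ\pi)}{\theta^{|\sigma|}(1-\theta)^{N-|\sigma|}}\,,
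\]
where $|\sigma|=\sum_i\sigma_i$. Put $p_k=\binom Nk\theta^k(1-\theta)^{N-k}$, and let $\P_{\sigma,\tau}$ be the uniform law on $\{\pi:\sigma=\tau\circ\pi\}$. For any set $\mathcal E$ of permutations, it follows that
\begin{equation}\label{eq.plant}
\E[Z\one(\pi\in\mathcal E)]=\sum_{k=0}^N\frac1{p_k}\,\E\bigl[\one(|\sigma|=|\tau|=k)\,\P_{\sigma,\tau}(\mathcal E)\bigr]\,.
\end{equation}

Let $\mathcal I(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(\theta)$. Recall that
\[
2(x-\theta)^2\le\mathcal I(x)\le(x-\theta)^2/v\,,\qquad p_k\ge(N+1)^{-1}e^{-N\mathcal I(k/N)}\,.
\]
For real $\lambda$, we have $\E e^{\lambda|\sigma|}=\det(I+(e^\lambda-1)P)\le(1+(e^\lambda-1)\tr P)^N$. Chernoff's bound gives $\P(|\sigma|=k)\le e^{-N\mathcal I(k/N)+o(N)}$, uniformly in $k$, and likewise for $\tau$. Hence
\begin{equation}\label{eq.kterm}
\text{the $k$-th term of \eqref{eq.plant} is at most }e^{-N\mathcal I(k/N)+o(N)}\,.
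\end{equation}
In particular, $\E Z\le e^{o(N)}$. Jensen's inequality proves the first claim.

\emph{Step 2: detecting the matching.} Write $x_i=X(i,i)$, $y_i=Y(i,i)$ and $w_{ij}=|X(i,j)|^2\one(i\ne j)$. The matrix $(w_{ij})$ is symmetric, with row sums at most one. Define
\[
T_1=\frac1N\sum_ix_iy_{\pi(i)}\,,\qquad T_2=\frac1N\sum_{i,j}w_{ij}y_{\pi(i)}y_{\pi(j)}\,.
\]
Both change by $O(1/N)$ under a transposition. For uniform $\pi$ their means are $o(1)$, because $\tr Y\to0$. So they tend to zero in probability, by Fact \ref{f.conc}(a). Define also
\begin{gather*}
u_0=\frac1N\sum_jy_j(\tau_j-\theta)\,,\qquad u_1=\frac1N\sum_ix_i(\sigma_i-\theta)\,,\\
u_2=\frac1N\sum_{i,j}w_{ij}(\sigma_i-\theta)(\sigma_j-\theta)\,.
\end{gather*}
These are bounded by one, and change by at most $2/N$ when a coordinate is changed. Their means satisfy
\begin{gather*}
\E u_0=D(Q)+o(1)\,,\qquad\E u_1=D(P)+o(1)\,,\\
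\E u_2=\frac1N\sum_{i,j}w_{ij}x_ix_j-K(P)\le D(P)-K(P)+o(1)\,.
\end{gather*}

Suppose that $|\sigma|=|\tau|=k$ with $|k/N-\theta|\le\eta$, where $\eta\le v/2$. For $e\in\{0,1\}$, the average of $y_j$ over $\{j:\tau_j=e\}$ is $u_0(e-\theta)/v+O(\eta)+o(1)$. Here and below, implied constants depend only on $\theta$. Under $\P_{\sigma,\tau}$, the permutation consists of two independent uniform bijections, and the covariance of $y_{\pi(i)}$ and $y_{\pi(j)}$ is $O(1/N)$ for $i\ne j$. Consequently, the mean of $T_r$ under $\P_{\sigma,\tau}$ is
\begin{equation}\label{eq.pmean}
(u_0/v)^ru_r+O(\eta)+o(1)\,,\qquad r=1,2\,.
\end{equation}

\emph{Step 3: conclusion.} Let $\Delta(P,Q)\ge\varepsilon$. If $D(P)D(Q)\ge\varepsilon/5$, take $r=1$. Otherwise, since the law of $Z$ is symmetric in $P$ and $Q$, we may assume that $K(P)D(Q)^2\ge2\varepsilon/5$, and we take $r=2$. In both cases, $|(\E u_0/v)^r\,\E u_r|\ge\varepsilon/6$ for large $N$.

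Put $\mathcal E=\{|T_r|\le\varepsilon/12\}$, so that $\P(\mathcal E)\to1$. Apply Fact \ref{f.conc}(b) to $u_0$ and $u_r$, and then \eqref{eq.pmean} and Fact \ref{f.conc}(a) to $T_r$. This gives $\eta_0,c_1>0$, depending only on $\theta$ and $\varepsilon$, such that for $\eta\le\eta_0$ and large $N$,
\[
\sum_{|k/N-\theta|\le\eta}\E\bigl[\one(|\sigma|=|\tau|=k)\,\P_{\sigma,\tau}(\mathcal E)\bigr]\le e^{-c_1N}\,.
\]
Fix such an $\eta$ with $\eta^2/v\le c_1/2$. For the above $k$, we have $1/p_k\le(N+1)e^{c_1N/2}$. For the other $k$, use \eqref{eq.kterm}. Thus $\E[Z\one_{\mathcal E}]\le e^{-cN}$ for large $N$, where $c=\min(\eta^2,c_1/4)$. By Jensen's inequality,
\[
\E\log Z+cN\,\P(\mathcal E)\le\log\E\bigl[Ze^{cN\one_{\mathcal E}}\bigr]\le\log(1+\E Z)=o(N)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
By Fact \ref{f.trunc} and Theorem \ref{t.crit}, it suffices to show that each of (ii) and (iii) implies (T). A matrix whose limit is a point mass is flat, by Lemma \ref{l.closed}. Assume therefore that neither limit is a point mass.

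We begin by making the spectra non-random. Diagonalize $A$ measurably (see \cite{az}), with eigenvalues in increasing order. Replace the $i$-th eigenvalue by the $i/(N+1)$ quantile of $\mu$, and call the result $A'$. Define $B'$ similarly. Weak convergence implies a.e.\ convergence of quantile functions, so $\|f(A)-f(A')\|_2\to0$ in probability for $f\in C_b$, and likewise for $B$. By Fact \ref{f.trunc} and the proof of Lemma \ref{l.closed}, passing from $(A,\Pi B\Pi^*)$ to $(A',\Pi B'\Pi^*)$ affects none of (ii), (iii) and (T). Make this replacement, and call the new pair $(A,B)$. Comparison of monotone Riemann sums with integrals now gives
\begin{equation}\label{eq.ui}
\tr\phi(|A|)\to\int\phi(|x|)\,\mu(dx)
\end{equation}
for every continuous increasing $\phi$ on $[0,\infty)$ for which the integral is finite. The same holds for $B$.

For products we use the following identity, which is checked by multiplying out. If $P=s_1A(I+s_1A)^{-1}$, $Q=s_2B(I+s_2B)^{-1}$ and $s=s_1s_2(1-\theta)/\theta$, then
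\begin{equation}\label{eq.prod}
I+sAB=(1-\theta)(I+s_1A)\Bigl(I+\frac{(P-\theta)(Q-\theta)}{\theta(1-\theta)}\Bigr)(I+s_2B)\,.
\end{equation}

\emph{The case} (M). By \eqref{eq.ui}, condition \eqref{eq.mom} holds. The weak convergence in (ii) or (iii) thus entails convergence of all moments. Under (ii), Theorem \ref{t.first} shows that any subsequence has a further subsequence with $d=\infty$, that is, with \eqref{eq.tri}. Lemma \ref{l.closed} and the density of polynomials give (T).

Under (iii), read \eqref{eq.prod} as an identity of formal power series in $z$. Take $s_2=z^2$, and define $\theta$ and $s_1$, without constant terms, by
\[
\theta=\int\frac{s_2x}{1+s_2x}\,\nu(dx)=\int\frac{s_1x}{1+s_1x}\,\mu(dx)\,.
\]
Here $\theta\ne0$, because $\nu\neq\delta_0$. Since $\mu$ has positive mean, $s_1$ exists and $s_1/\theta$ is a power series with non-zero constant term. Set
\[
X=z\,(I-P/\theta)\,,\qquad Y=\frac{Q-\theta}{z(1-\theta)}\,.
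\]
These series have no constant term, and their coefficients are centred polynomials in $A$ and $B$. The series multiplying $A^k$ in $X$ has order strictly increasing in $k\ge1$. Hence the coefficients of $X$, together with the constants, span all polynomials. The same holds for $Y$.

The middle factor of \eqref{eq.prod} is $I-XY$. Take $\E\tr\log$ and compare with a free pair, as in the proof of Theorem \ref{t.first}. By (iii), all coefficients of $\Phi_N$ tend to zero. Lemmas \ref{l.lead} and \ref{l.closed} again give (T).

\emph{The case} (P). Now $A,B\ge0$. The sum in \eqref{eq.tree} is unchanged when $B$ is conjugated by a diagonal matrix of signs, because circuits have even degrees. By Fact \ref{f.trunc}, we may therefore replace $\Pi$ by a uniform signed permutation matrix $U$. This does not alter $D$ or $K$.

Let $u>0$ be small, and use the notation of Fact \ref{f.log}. Under (ii), take
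\[
\theta=\frac12\,,\qquad P=\frac1{2u}(A+t_\mu)^{-1}\,,\qquad Q=I-\frac1{2u}(B+t_\nu)^{-1}\,.
\]
For small $u$, both $ut_\mu$ and $ut_\nu$ exceed $1/2$, so $0\le P,Q\le I$ and $t>0$. Moreover,
\[
A+B+t=u\,(A+t_\mu)\bigl[I+(2P-I)(2Q-I)\bigr](B+t_\nu)\,.
\]
Under (iii), take instead $\theta=u$, $s_1=s_\mu$ and $s_2=s_\nu$ in \eqref{eq.prod}. In both cases $\tr P$ and $\tr Q$ tend to $\theta$, and the middle factor has determinant $Z$.

Take $N^{-1}\E\log\det$ in the relevant identity. The functions $\log(x+t)$ and $\log(1+sx)$ are continuous and bounded below on $[0,\infty)$. By (ii) or (iii), the lower limit of the left side is thus at least the corresponding integral against the free convolution. The outer factors on the right are handled by \eqref{eq.ui}. Fact \ref{f.log} then gives
\[
\liminf_{N\to\infty}N^{-1}\E\log Z\ge0\,.
\]
Lemma \ref{l.det} holds for arbitrary deterministic sequences, so its bounds are uniform over matrices with the given spectra. Conditioning on $A'$ and $B'$, we get
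\[
N^{-1}\E\log Z\le-c\,\P\bigl(\Delta(P,Q)\ge\varepsilon\bigr)+o(1)\,.
\]
Hence $\E\Delta(P,Q)\to0$, for every small $u$.

Up to an additive constant and a non-zero factor, $P=f_{y}(A)$ and $Q=f_{y'}(B)$. Here $f_y(x)=1/(|x|+y)$, and $y,y'>0$ are strictly monotone functions of $u$. By local equicontinuity in $y$, any subsequence has a further subsequence along which $\E D$ and $\E K$, evaluated at $f_y(A)$ and $f_y(B)$, converge for all $y>0$. By independence, for each small $u$ both limits vanish in at least one of the pairs
\[
\bigl(\E D(P),\E D(Q)\bigr)\,,\qquad\bigl(\E D(P),\E K(P)\bigr)\,,\qquad\bigl(\E D(Q),\E K(Q)\bigr)\,.
\]
One of these alternatives occurs for uncountably many $u$. Uncountably many of the $f_y$ span a dense subspace of $L^2(\mu)$: if $\phi$ is orthogonal to them, the Stieltjes transform of $\phi\,d\mu$ vanishes identically, by analyticity. The same holds for $\nu$. Lemma \ref{l.closed} yields (T).
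\end{proof}

The next proof perturbs a density by a Hardy function, a device known from the moment problem (see \cite{lin}). It then averages an analytic function, as in the exact solution for Cauchy disorder by \cite{llo}.

\begin{proof}[Proof of Theorem \ref{t.krein}]
By \eqref{eq.krein}, there is a bounded outer function $h_0$ on $\bbc^+$ with boundary modulus $\min(1,\mu')$. Let $h(z)=h_0(z)/(z+i)^2$. Then $\int h\,dx=0$ and $|h|\le\mu'$ a.e.\ on $\bbr$. Hence
\[
\mu_\zeta(dx)=\mu(dx)+\Im\bigl(\zeta h(x)\bigr)\,dx\,,\qquad|\zeta|<1\,,
\]
are probability measures. Cauchy's formula gives $G_{\mu_\zeta}(z)=G_\mu(z)-\pi\zeta h(z)$ on $\bbc^+$, which is holomorphic in $\zeta$. By Fact \ref{f.sub}, $G_{\mu_\zeta\boxplus\nu}(z)$ is a pointwise limit of holomorphic functions of $\zeta$ bounded by $1/\Im z$, and so is holomorphic. The mean value property shows that
\begin{equation}\label{eq.mean}
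\frac1{2\pi}\int_0^{2\pi}\bigl(\mu_{e^{i\phi}/2}\boxplus\nu\bigr)\,d\phi=\mu\boxplus\nu\,.
\end{equation}

Let $B$ be diagonal, with i.i.d.\ entries of law $\nu$. For fixed $m\ge3$, put $\zeta_l=e^{2\pi il/m}/2$. Let $A$ be independent of $B$ and block diagonal, with $m$ blocks whose sizes differ by at most one. The $l$-th block is a Haar unitary conjugate of a deterministic matrix whose spectral distribution tends to $\mu_{\zeta_l}$. Then $\esd(A)\to\mu$. By the theorem of \cite{voi} and Fact \ref{f.trunc}, applied to each block,
\[
\eesd(A+B)\weak\frac1m\sum_{l=1}^m\mu_{\zeta_l}\boxplus\nu\,.
\]
Choose $f\in C_b$ with $c=\int fh\,dx\ne0$. Averaging the diagonal of $f(A)$ within blocks gives
\[
\liminf_{N\to\infty}\E D(f(A))\ge\frac1m\sum_{l=1}^m\bigl(\Im(\zeta_lc)\bigr)^2=\frac{|c|^2}8\,.
\]
Now let $m=m_N$ tend to infinity slowly enough. The last inequality and \eqref{eq.esd} persist, and (ii) holds by \eqref{eq.mean}. Neither $A$ nor $B$ is regular along any subsequence. By Theorem \ref{t.crit}, they are not asymptotically free.
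\end{proof}

\begin{proof}[Proof of Corollary \ref{c.test}]
The matrix $J_N$ is not regular along any subsequence, and its limit meets the requirements in both (M) and (P). Apply Theorems \ref{t.crit} and \ref{t.main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c.wigner}]
We show that, along any subsequence, regularity and flatness of $A$ are both equivalent to
\begin{equation}\label{eq.lind}
N\,\P(|\xi_N|>\varepsilon)\to0\quad\text{for every }\varepsilon>0\,.
\end{equation}
This suffices. Indeed, by monotonicity in $\varepsilon$, the condition in the corollary says that every subsequence has a further subsequence along which $\xi_N$ or $\xi'_N$ satisfies \eqref{eq.lind}, and Theorem \ref{t.crit} then applies.

Assume \eqref{eq.lind}, and choose $\varepsilon_N\to0$ with $N\P(|\xi_N|>\varepsilon_N)\to0$. Delete the entries exceeding $\varepsilon_N$ in modulus, and centre the off-diagonal entries. This changes $A$ by a matrix of expected rank $o(N)$ plus a matrix of norm at most $\varepsilon_N$. The new entries have variance $O(1/N)$. Fact \ref{f.pastur}, applied along subsequences, and Corollary \ref{c.test} show that $A$ is flat.

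Conversely, let $A$ be regular. Put $R=(A-iI)^{-1}$ and $g=\int(x-i)^{-1}\mu(dx)\ne0$. By regularity, permutation invariance and the bound $\E|R(1,2)|^2\le1/(N-1)$, the top left $2\times2$ block of $R$ tends to $gI$ in probability. By the Schur complement formula, the inverse of this block is
\[
H+A(1,2)\begin{pmatrix}0&1\\1&0\end{pmatrix}\,,
\]
where $H$ is independent of $A(1,2)$. Since $A(1,2)\prob0$, we have $H\prob g^{-1}I$. Also,
\[
\frac1{R(1,1)}=H(1,1)-\frac{\bigl(H(1,2)+A(1,2)\bigr)\bigl(H(2,1)+A(1,2)\bigr)}{H(2,2)}\,.
\]
Let $\mathcal E$ be the event that $|1/R(1,1)-1/g|>\varepsilon^2|g|/2$, and let $p=\P(|\xi_N|>\varepsilon)$, which may be assumed positive. Then $\P(\mathcal E)\to0$, whereas the last display gives $\P(\mathcal E\mid|A(1,2)|>\varepsilon)\to1$.

Let $n_1$ be the number of entries in the first row exceeding $\varepsilon$ in modulus. It is binomial with bounded mean, so $\E n_1^2$ is bounded. By symmetry,
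\[
(1-o(1))(N-1)p=\E[n_1\one_{\mathcal E}]\le\bigl(\E n_1^2\bigr)^{1/2}\,\P(\mathcal E)^{1/2}\to0\,.
\]
This is \eqref{eq.lind}.
\end{proof}

\end{document}
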